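# An Exact Recourse Formulation for CRNA Scheduling with Handovers under Conflict-Free Shifts

Claude

*Autonomous unpublished manuscript*

We study the two-stage stochastic integer program of Sinha, Bansal, Ozaltin and Russell for assigning Certified Registered Nurse Anesthetists (CRNAs) to Operating Rooms (ORs). Their main theorem gives a convex hull for one CRNA and two consecutive periods. We give the convex hull for all CRNAs over the whole horizon, in the variables that carry cost: staffing decisions, OR coverage and per-period handover totals. The result assumes that shifts are *conflict-free* intervals, meaning that any two overlapping shifts have a common start or a common end. This condition holds in their hospital data, and it is necessary for our description to be exact on all surgery schedules. Under it, the second stage is a minimum-cost circulation problem, and LP Benders cuts alone solve the stochastic program. For arbitrary interval shifts, the circulation gives an assignment whose excess cost is at most one handover per called CRNA. If two shifts conflict and the numbers of periods, ORs and CRNAs may grow, this guarantee is optimal up to a cost-dependent constant factor unless P = NP, and the hull has no extended formulation of polynomial size.

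*Key words:* CRNA Scheduling, Handovers, Two-Stage Stochastic Integer Program, Convex Hull, Network Flows, Extension Complexity

## 1. Introduction

When anesthesia care passes from one provider to another during a surgery, information about the patient can be lost. Such handovers are associated with worse postoperative outcomes (Saager et al. 2014). A department can avoid some of them by calling more CRNAs or by using longer shifts, but it must make this choice before surgery durations are known.

Sinha et al. model this decision as a two-stage stochastic integer program (SIP), called SCSH. The first stage calls CRNAs for duty. The second stage assigns them to ORs and pays for handovers and under-staffing. Both stages are binary, so the authors use the Integer L-shaped Algorithm and strengthen its LP Benders cuts. Their main theoretical result (their Corollary 1) is the convex hull of the assignment and handover constraints of one CRNA in two consecutive periods.

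That hull leaves out the interaction between CRNAs and the handovers that end an under-staffed interval. We show that the resulting relaxation can have an unbounded integrality gap, even with one shift.

In this paper, we convexify the entire second stage, together with the staffing variables, after summing the assignment and handover variables over CRNAs. Whether this can be done compactly depends only on the shifts. Two shifts *conflict* if they overlap, start at different times and end at different times. Without conflicts, we obtain an explicit description, which reduces to the theorem of Sinha et al. for one CRNA and two periods. With a conflict, no polynomial-size description exists once the time grid and the numbers of ORs and CRNAs may grow, but our inequalities still give a relaxation with a bounded additive error. Throughout, shifts are intervals and there is no overtime.

Section 2 discusses related work, and Section 3 states the model. Section 4 derives the convex hull, and Section 5 applies it to SCSH. Section 6 gives the lower bounds, and Section 7 concludes. The propositions are proved in the Appendix.

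## 2. Literature Review

Section 2.1 covers scheduling with shifts and handovers, Section 2.2 covers formulations for two-stage SIPs, and Section 2.3 lists our contributions.

### 2.1. Shift Scheduling and Handovers

The closest work is that of Sinha et al., whose model we use. Without handovers, its second stage is a fixed job scheduling problem. Arkin and Silverberg (1987) solve this problem on identical machines by network flows. It is NP-complete when machines have individual availability intervals (see Kolen et al. 2007), and Brucker and Nordmann (1994) give an algorithm for a fixed number of such machines.

Kolen and Kroon (1993, 1994) study the complexity of fixed job scheduling with shifts, including a variant that permits preemption at shift ends. The idea of classifying shift systems goes back to their work. We claim no priority for the use of flows in this area, or for the bare fact that shifts can make it NP-hard. Our subject is the polyhedron that arises when handovers and partial coverage are priced and staffing is variable.

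Flow models of switching costs appear in the offline server problem (Chrobak et al. 1991) and in lot-sizing with changeovers (Karmarkar and Schrage 1985). Our network extends this standard construction with a bound on the number of ORs that keep their CRNA. Related bounds on the intersection of two selected sets are studied for matroids by Lendl et al. (2022) and Iwamasa and Takazawa (2022). Gupta et al. (2014) show that maintaining a matching over several periods is hard, which suggests that the CRNA index has to be removed.

### 2.2. Formulations for Two-Stage SIPs

The Integer L-shaped Algorithm (Laporte and Louveaux 1993) needs integer optimality cuts because LP Benders cuts may underestimate the recourse cost. Kim and Mehrotra (2015) and Bansal et al. (2018) avoid this in other models by convexifying the second stage in advance. We do the same for SCSH with conflict-free shifts.

Our lower bounds use the two-commodity path construction of Even et al. (1976), the variable-copying device of Tovey (1984), and the method of projecting a face onto a hard polytope (Fiorini et al. 2015).

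### 2.3. Contributions

i. For conflict-free shifts, we describe the convex hull of the whole second stage in the staffing, coverage and total handover variables. The description is exact for all surgery schedules if and only if the shifts are conflict-free (Theorem 1).

ii. For conflict-free shifts, we show that one further family of inequalities closes the integrality gap of the formulation of Sinha et al. Integer optimality cuts are then unnecessary, and SCSH is polynomially solvable when the number of shifts is fixed (Corollaries 2 and 3).

iii. For arbitrary interval shifts, we round the relaxation with a sharp additive guarantee (Proposition 4). For every fixed pattern with a conflict, and instances of growing size, we prove hardness of approximation of the same order and a nearly exponential bound on extension complexity (Proposition 5).

iv. We determine which shift patterns still admit a compact hull when handovers are recorded by OR. We also show that none does when the CRNA index is kept and the number of CRNAs is unbounded (Propositions 6 and 7).

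## 3. Model Formulation

Let $T=\{1,\dots,|T|\}$ be the set of periods, and put $T^-=T\setminus\{|T|\}$. For integers $a<b$, we write $(a,b]$ for the periods $a+1,\dots,b$. Shift $s\in S$ is an interval $(a_s,b_s]\subseteq T$. The set $I$ of CRNAs is partitioned into nonempty sets $I_s$, and $(a_i,b_i]$ is the shift of CRNA $i$. A dummy CRNA $i_d\notin I$ represents under-staffing and may cover any number of ORs.

Each scenario gives a *surgery schedule*. Every surgery is an interval of periods in one OR, and surgeries in the same OR are disjoint. Table 1 lists the remaining notation. We suppress the scenario index $\omega$ when it is fixed.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $J$, $\Omega$, $p_\omega$ | ORs, scenarios, scenario probabilities |
| $c^f_s$, $c^h$, $c^u$ | positive costs of a CRNA on shift $s$, a handover, an under-staffed period |
| $z_{it}$ | 1 if $t\in(a_i,b_i]$, and 0 otherwise |
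| $\alpha_{jt}$ | 1 if a surgery is active in OR $j$ in period $t$, and 0 otherwise |
| $J_t$ | ORs in which the same surgery is active in periods $t$ and $t+1$ |
| $r_i$ | 1 if CRNA $i$ is called |
| $x_{ijt}$ | 1 if $i\in I\cup\{i_d\}$ covers OR $j$ in period $t$ |
| $w_{it}$ | 1 if CRNA $i$ hands over a surgery after period $t$ |
| $\bar w_{it}$ | 1 if CRNA $i$ takes over from the dummy after period $t$ |

The two-stage SIP is

$$(\text{SCSH})\qquad \min_{\mathbf r\in\{0,1\}^{I}}\ \sum_{s\in S}\sum_{i\in I_s}c^f_sr_i+\sum_{\omega\in\Omega}p_\omega Q(\omega,\mathbf r),\tag{1}$$

where

$$Q(\omega,\mathbf r)=\min\ c^h\sum_{i\in I}\sum_{t\in T^-}(w_{it}+\bar w_{it})+c^u\sum_{j\in J}\sum_{t\in T}x_{i_djt}\tag{2a}$$

subject to

$$\sum_{j\in J}x_{ijt}\le r_iz_{it}\qquad \forall i\in I,\ t\in T,\tag{2b}$$

$$w_{it}\ge x_{ijt}-x_{ij(t+1)}\qquad \forall i\in I,\ t\in T^-,\ j\in J_t,\tag{2c}$$

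$$\bar w_{it}\ge x_{i_djt}+x_{ij(t+1)}-1\qquad \forall i\in I,\ t\in T^-,\ j\in J_t,\tag{2d}$$

$$x_{i_djt}+\sum_{i\in I}x_{ijt}=\alpha_{jt}\qquad \forall j\in J,\ t\in T,\tag{2e}$$

$$\mathbf x,\ \mathbf w,\ \bar{\mathbf w}\ \text{binary}.\tag{2f}$$

Sinha et al. also order the variables $r_i$ within each shift to break symmetry. These constraints do not affect $Q$. They may stay in the master problem, but they are not part of the hulls below.

For one CRNA and two periods, Sinha et al. obtain the convex hull from the inequalities

$$w_{it}\ge\sum_{j\in\bar J}\big(x_{ijt}-x_{ij(t+1)}\big)\qquad\forall \bar J\subseteq J_t.\tag{3}$$

Let $\mathcal X$ be the set of all $(\mathbf r,\mathbf x,\mathbf w,\bar{\mathbf w})$ with $\mathbf r$ binary that satisfy (2b)–(2f). Define the aggregate variables

$$y_{jt}=\sum_{i\in I}x_{ijt},\qquad W_t=\sum_{i\in I}w_{it},\qquad \bar W_t=\sum_{i\in I}\bar w_{it}.$$

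The objective (2a) then equals

$$c^h\sum_{t\in T^-}(W_t+\bar W_t)+c^u\sum_{j\in J}\sum_{t\in T}(\alpha_{jt}-y_{jt}).\tag{4}$$

Our main object is the convex hull $\mathcal P$ of the vectors $(\mathbf r,\mathbf y,\mathbf W,\bar{\mathbf W})$ obtained from points of $\mathcal X$.

DEFINITION 1. Shifts $s$ and $s'$ *conflict* if they share a period, $a_s\ne a_{s'}$, and $b_s\ne b_{s'}$. The system $S$ is *conflict-free* if no two of its shifts conflict.

Shifts with a common start are conflict-free. So is a system made of a morning shift, an afternoon shift that begins when it ends, and a shift that spans both.

## 4. Valid Inequalities and the Convex Hull of the Second Stage

Section 4.1 introduces the inequalities, and Section 4.2 determines when they describe $\mathcal P$.

### 4.1. Valid Inequalities

Let $n_t(\mathbf r)=\sum_i z_{it}r_i$ count the CRNAs on duty in period $t$. Let $k_t(\mathbf r)=\sum_i z_{it}z_{i(t+1)}r_i$ count those on duty in both $t$ and $t+1$.

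PROPOSITION 1. *The following inequalities are valid for $\mathcal P$:*

$$\sum_{j\in J}y_{jt}\le n_t(\mathbf r)\qquad\forall t\in T,\tag{5a}$$

$$W_t\ge\sum_{j\in\bar J}\big(y_{jt}-y_{j(t+1)}\big)\qquad\forall t\in T^-,\ \bar J\subseteq J_t,\tag{5b}$$

$$W_t\ge\sum_{j\in J_t}y_{jt}-k_t(\mathbf r)\qquad\forall t\in T^-,\tag{5c}$$

$$\bar W_t\ge\sum_{j\in\bar J}\big(y_{j(t+1)}-y_{jt}\big)\qquad\forall t\in T^-,\ \bar J\subseteq J_t.\tag{5d}$$

Inequalities (5b) and (5d) count the surgeries that lose and gain regular coverage. Inequality (5c) says that at most $k_t(\mathbf r)$ surgeries can keep their CRNA. Example 1 shows the effect of omitting (5d).

EXAMPLE 1. Let $K\ge2$, $c^u=1$ and $c^h=K-1$. Call $K$ CRNAs on the single shift $(0,2K-1]$. There are $K$ early surgeries $(0,K]$ and $K$ late surgeries $(K-1,2K-1]$, each in its own OR.

At least $K$ surgeries are under-staffed in period $K$. Each of them is either under-staffed throughout or has a handover, so each costs at least $K$. Hence $Q\ge K^2$.

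Now, for every $i\in I$, let $x_{ijt}=(K-1)/K^2$ throughout each early surgery. On each late surgery, let $x_{ijK}=1/K^2$ and $x_{ijt}=1/K$ for $t>K$. Set $\mathbf w=\bar{\mathbf w}=\mathbf 0$ and determine the dummy variables by (2e). This point satisfies (2b)–(2e) and (3). Since $\mathbf w=\mathbf 0$, it also satisfies the supervalid equalities of Sinha et al., which fix some $w_{it}$ to zero. Its cost is $2K-1$, so their strengthened relaxation underestimates $Q$ by a factor larger than $K/2$. For $t=K$ and $\bar J$ the late ORs, the point violates (5d):

$$\underbrace{\bar W_K}_{0}\ \ge\ \underbrace{\sum_{j\in\bar J}\big(y_{j(K+1)}-y_{jK}\big)}_{K-1}.$$

### 4.2. The Convex Hull

Let $\mathcal L$ be the polytope defined by (5a)–(5d) and the bounds

$$\mathbf 0\le\mathbf r\le\mathbf 1,\qquad \mathbf 0\le\mathbf y\le\boldsymbol\alpha,\qquad 0\le W_t,\bar W_t\le|I|.$$

Put $Y_t=\sum_{j\in J_t}y_{jt}$ and $E_t=\sum_{j\in J_t}\min\{y_{jt},y_{j(t+1)}\}$. Then (5b)–(5d) are equivalent to $W_t\ge\varphi_t$ and $\bar W_t\ge\bar\varphi_t$, where

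$$\varphi_t(\mathbf r,\mathbf y)=Y_t-\min\{E_t,k_t(\mathbf r)\},\qquad \bar\varphi_t(\mathbf y)=\sum_{j\in J_t}y_{j(t+1)}-E_t.\tag{6}$$

Replacing each minimum in $E_t$ by a variable $e_{jt}\le y_{jt},\,y_{j(t+1)}$ gives an extended formulation of $\mathcal L$ with $O(|I|+|J||T|)$ variables and constraints.

We compare $\mathcal L$ with $\mathcal P$ in two steps. Proposition 2 shows that $\mathcal L$ is integral. Proposition 3 turns its integer points into assignments of individual CRNAs.

PROPOSITION 2. *For every shift system and surgery schedule, $\mathcal L$ has integer vertices. For fixed binary $\mathbf r$, minimizing (4) over $\mathcal L$ is a minimum-cost circulation problem with $O(|I|+|J||T|)$ arcs.*

For binary $\mathbf r$, call a CRNA $i$ *exposed* if $r_i=1$ and some called CRNA has a shift that conflicts with the shift of $i$ and ends later. Let $g_t(\mathbf r)$ be the number of exposed CRNAs with $b_i=t$, and let $g(\mathbf r)=\sum_tg_t(\mathbf r)$. Thus $g(\mathbf r)\le\sum_ir_i$, and $g(\mathbf r)=0$ when $S$ is conflict-free.

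PROPOSITION 3. *Let $\mathbf r$ and $\mathbf y\le\boldsymbol\alpha$ be binary and satisfy (5a). One can construct in polynomial time a point of $\mathcal X$ with these values of $\mathbf r$ and $\mathbf y$ such that, for all $t\in T^-$,*

$$W_t\le\varphi_t(\mathbf r,\mathbf y)+g_t(\mathbf r),\qquad \bar W_t=\bar\varphi_t(\mathbf y).$$

The two propositions give our main result.

THEOREM 1. *Fix the shifts $S$ and the sets $I_s$. Then $\mathcal P=\mathcal L$ for every set of ORs and every surgery schedule if and only if $S$ is conflict-free.*

*Proof.* Proposition 1 gives $\mathcal P\subseteq\mathcal L$. Suppose that $S$ is conflict-free, and take a vertex of $\mathcal L$. It is integer by Proposition 2. Proposition 3 gives a point of $\mathcal X$ with the same $\mathbf r$ and $\mathbf y$ and no larger handover totals. Raising some $w_{it}$ and $\bar w_{it}$ to 1 preserves feasibility and matches the totals of the vertex. Hence $\mathcal L\subseteq\mathcal P$.

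Conversely, if two shifts conflict, Example 2 below with $m=1$ gives a schedule and a binary $\mathbf r$ for which (4) has minimum zero over $\mathcal L$ but a positive minimum over $\mathcal P$. □

EXAMPLE 2. Let $(a_1,b_1]$ and $(a_2,b_2]$ conflict, with $a_1<a_2$. Call $m$ CRNAs on each of these shifts and no others, so that $g(\mathbf r)=m$. Schedule $m$ surgeries $(a_1,b_2]$ and $m$ surgeries $(a_2,b_1]$ in separate ORs.

The surgeries have the same multisets of starts and ends as the shifts of the called CRNAs. Therefore $\sum_j\alpha_{jt}=n_t(\mathbf r)$ and $|J_t|=k_t(\mathbf r)$ for all $t$. It follows that $(\mathbf r,\boldsymbol\alpha,\mathbf 0,\mathbf 0)\in\mathcal L$, and this point has cost zero.

However, at most $m$ surgeries can be served from start to end by a single regular CRNA. If $b_1<b_2$, the surgeries $(a_1,b_2]$ fit in neither shift. If $b_2<b_1$, no surgery fits in the second shift, and all surgeries contain period $a_2+1$. Every other surgery has a handover or an under-staffed period, so $Q\ge m\min\{c^h,c^u\}$.

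A single CRNA has no conflict, and aggregation then loses no information. This gives the following special case.

COROLLARY 1. *If $|I|=1$, then (5a)–(5d), (2e) and the bounds describe $\operatorname{conv}(\mathcal X)$ in the original variables, over the whole horizon.*

To recover the theorem of Sinha et al., take $|T|=2$, the shift $(0,2]$, $J=J_1$ and $r_1=1$, and project out $\bar w_{11}$ and the dummy variables. Then (5b) is (3), and (5c) is redundant.

For several CRNAs, (5d) is the only family missing from their formulation.

COROLLARY 2. *Let $S$ be conflict-free. Add (3) and (5d) to the LP relaxation of $\mathcal X$. The image of the resulting polytope in the aggregate variables is $\mathcal P$.*

*Proof.* The image contains $\mathcal P$ because the added inequalities are valid. By Theorem 1, it suffices to show that it lies in $\mathcal L$. The bounds are immediate. Summing (2b) and (3) over $i$ gives (5a) and (5b).

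If the shift of $i$ misses period $t$ or $t+1$, then $w_{it}\ge\sum_{j\in J_t}x_{ijt}$, either trivially or by (3) with $\bar J=J_t$. Otherwise, $w_{it}\ge0\ge\sum_{j\in J_t}x_{ijt}-r_i$. Summing these inequalities over $i$ gives (5c). □

## 5. L-shaped Algorithm for SCSH

For $\mathbf r\in[0,1]^I$, let $\underline Q(\omega,\mathbf r)$ be the minimum of (4) over the polytope $\mathcal L$ of scenario $\omega$, with $\mathbf r$ fixed. This LP is feasible, since one may take $\mathbf y=\mathbf 0$.

PROPOSITION 4.

*(i) For every shift system and every binary $\mathbf r$, one can find in polynomial time a second-stage solution of cost at most $\underline Q(\omega,\mathbf r)+c^hg(\mathbf r)$. In particular,*

$$\underline Q(\omega,\mathbf r)\le Q(\omega,\mathbf r)\le\underline Q(\omega,\mathbf r)+c^hg(\mathbf r).$$

*If $c^u\ge c^h$, Example 2 attains the upper bound for every $m$.*

*(ii) If $S$ is conflict-free, then $\underline Q(\omega,\cdot)$ is the largest convex function on $[0,1]^I$ that agrees with $Q(\omega,\cdot)$ at all binary points.*

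Let $\theta_\omega$ be the master variable for scenario $\omega$. Let $\boldsymbol\pi$ be an optimal dual multiplier of the constraint $\mathbf r=\bar{\mathbf r}$ in the LP defining $\underline Q(\omega,\bar{\mathbf r})$. The LP Benders cut is

$$\theta_\omega\ge\underline Q(\omega,\bar{\mathbf r})+\boldsymbol\pi^{\top}(\mathbf r-\bar{\mathbf r}).\tag{7}$$

For conflict-free shifts, part (ii) shows that these cuts imply every linear inequality in $(\theta_\omega,\mathbf r)$ that is valid for the epigraph of $Q(\omega,\cdot)$ over $\{0,1\}^I$.

COROLLARY 3. *If $S$ is conflict-free, the L-shaped Algorithm with a binary master problem and cuts (7) solves SCSH exactly, without integer optimality cuts. SCSH can also be solved with $|\Omega|\prod_{s\in S}(|I_s|+1)$ minimum-cost circulation problems, and hence in polynomial time when $|S|$ is fixed.*

*Proof.* Cut (7) is valid, and it equals $Q(\omega,\bar{\mathbf r})$ at a binary $\bar{\mathbf r}$. There are finitely many such points, which proves the first claim. For the second, all costs depend on $\mathbf r$ only through the number of CRNAs called on each shift. Enumerate these numbers and apply Propositions 2 and 4. □

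All four shifts in the case study of Sinha et al. begin at 7 a.m., so Corollary 3 applies to all of their instances. Their three test days have 432, 112 and 256 possible staffing levels.

## 6. Limits of Compact Formulations

Section 6.1 treats conflicting shifts, and Section 6.2 treats finer handover variables.

Fix a shift system $S$. An *instance over $S$* is obtained by multiplying $|T|$ and all shift endpoints by a positive integer, and then choosing the sets $I_s$, the ORs and a surgery schedule. This stretching preserves the order of the shift endpoints. We write $M$ for the number of surgeries. In all constructions below, $|I|$, $|J|$ and $|T|$ are $O(M)$.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system that projects onto $P$.

### 6.1. Conflicting Shifts

PROPOSITION 5. *Fix a system $S$ with two conflicting shifts, and fix rational costs $c^h,c^u>0$. For instances over $S$:*

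*(i) Computing $Q(\omega,\mathbf r)$ is NP-hard, even when $g(\mathbf r)=1$.*

*(ii) For some $\delta>0$ depending only on $c^h$ and $c^u$, it is NP-hard to approximate $Q(\omega,\mathbf r)$ within an additive error of $\delta\sum_ir_i$.*

*(iii) There is an infinite family with $\operatorname{xc}(\mathcal P)\ge2^{\Omega(M/\log M)}$.*

Since $g(\mathbf r)\le\sum_ir_i$, part (ii) shows that the error $c^hg(\mathbf r)$ in Proposition 4 is optimal up to a constant factor unless P = NP. Part (iii) needs no complexity assumption. It shows that no other compact set of inequalities or auxiliary variables can remove the hypothesis of Theorem 1.

### 6.2. Finer Handover Variables

To let the cost of a handover depend on the surgery, replace $\mathbf w$ and $\bar{\mathbf w}$ by binary variables $u_{jt}$ and $\bar u_{jt}$, for $t\in T^-$ and $j\in J_t$, subject to

$$u_{jt}\ge x_{ijt}-x_{ij(t+1)},\qquad \bar u_{jt}\ge x_{i_djt}+x_{ij(t+1)}-1\qquad\forall i\in I.$$

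Let $\mathcal P^{\mathrm{OR}}$ be the convex hull of the resulting vectors $(\mathbf r,\mathbf y,\mathbf u,\bar{\mathbf u})$.

Let $\sigma_t=1$ if some shift covers both $t$ and $t+1$, and let $\sigma_t=0$ otherwise. We say that $S$ has a *relay* at $t$ if $\sigma_t=1$, some shift has $b_s=t$, and some shift has $a_s=t$.

PROPOSITION 6.

*(i) If $S$ has no conflict and no relay, then $\mathcal P^{\mathrm{OR}}$ is described by (5a), the bounds $\mathbf 0\le\mathbf y\le\boldsymbol\alpha$ and $\mathbf 0\le\mathbf r,\mathbf u,\bar{\mathbf u}\le\mathbf 1$, and*

$$u_{jt}\ge y_{jt}-\sigma_ty_{j(t+1)},\qquad\bar u_{jt}\ge y_{j(t+1)}-y_{jt}\qquad\forall t\in T^-,\ j\in J_t.\tag{8}$$

*(ii) If $S$ has a conflict or a relay, there is an infinite family of instances over $S$ with $\operatorname{xc}(\mathcal P^{\mathrm{OR}})\ge2^{\Omega(\sqrt M)}$.*

Thus the system of morning, afternoon and full-day shifts has a compact hull in the handover totals, but not in the handovers of individual surgeries. The next result explains why Theorem 1 sums over CRNAs.

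PROPOSITION 7. *For every $S$, there is an infinite family of instances over $S$ with $\operatorname{xc}(\operatorname{conv}(\mathcal X))\ge2^{\Omega(M/\log M)}$. All surgeries in these instances lie in two consecutive periods of one shift.*

## 7. Conclusion

For conflict-free shifts, we have extended the one-CRNA, two-period hull of Sinha et al. to the whole second stage of SCSH, in the variables that carry cost. The stochastic program can then be solved with continuous recourse. For other shift systems, the same inequalities give an additive guarantee, and no exact formulation has polynomial size on all instances.

We report no computational experiments, so we make no claim about observed running times. Our lower bounds require a growing number of ORs, and our hull does not cover the overtime extension of the model. We also leave open the complexity of the first stage when shifts are conflict-free but their number is part of the input.

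## References

Arkin EM, Silverberg EB (1987) Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics* 18(1):1–8.

Bansal M, Huang KL, Mehrotra S (2018) Tight second stage formulations in two-stage stochastic mixed integer programs. *SIAM Journal on Optimization* 28(1):788–819.

Brucker P, Nordmann L (1994) The $k$-track assignment problem. *Computing* 52:97–122.

Chrobak M, Karloff H, Payne T, Vishwanathan S (1991) New results on server problems. *SIAM Journal on Discrete Mathematics* 4(2):172–181.

Even S, Itai A, Shamir A (1976) On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5(4):691–703.

Feige U (1998) A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4):634–652.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

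Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47(1):241–269. arXiv:1604.07062.

Gupta A, Talwar K, Wieder U (2014) Changing bases: Multistage optimization for matroids and matchings. *Proceedings of ICALP*. arXiv:1404.3768.

Iwamasa Y, Takazawa K (2022) Optimal matroid bases with intersection constraints: Valuated matroids, M-convex functions, and their applications. *Mathematical Programming* 194:229–256.

Jia X, Svensson O, Yuan W (2023) The exact bipartite matching polytope has exponential extension complexity. *Proceedings of SODA*. arXiv:2211.09106.

Karmarkar US, Schrage L (1985) The deterministic dynamic product cycling problem. *Operations Research* 33(2):326–345.

Kim K, Mehrotra S (2015) A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* 63(6):1431–1451.

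Kolen AWJ, Kroon LG (1993) On the computational complexity of (maximum) shift class scheduling. *European Journal of Operational Research* 64:138–151.

Kolen AWJ, Kroon LG (1994) An analysis of shift class design problems. *European Journal of Operational Research* 79:417–430.

Kolen AWJ, Lenstra JK, Papadimitriou CH, Spieksma FCR (2007) Interval scheduling: A survey. *Naval Research Logistics* 54(5):530–543.

Laporte G, Louveaux FV (1993) The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters* 13(3):133–142.

Lendl S, Peis B, Timmermans V (2022) Matroid bases with cardinality constraints on the intersection. *Mathematical Programming* 194:661–684.

Saager L, Hesler BD, You J, Turan A, Mascha EJ, Sessler DI, Kurz A (2014) Intraoperative transitions of anesthesia care and postoperative adverse outcomes. *Anesthesiology* 121(4):695–706.

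Sinha A, Bansal A, Ozaltin O, Russell M. A two-stage stochastic programming approach for CRNA scheduling with handovers. Preprint.

Tovey CA (1984) A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1):85–89.

## Appendix: Proof of Propositions

**Proof of Proposition 1.** Summing (2b) over $i$ gives (5a). Fix a point of $\mathcal X$, and let $C_t$ be the number of ORs in $J_t$ covered by the same regular CRNA in periods $t$ and $t+1$.

A regular CRNA covers at most one OR per period. Hence (2c) forces exactly $Y_t-C_t$ of the variables $w_{it}$ to equal 1. Likewise, (2d) forces one variable $\bar w_{it}$ to equal 1 for each $j\in J_t$ with $y_{jt}=0$ and $y_{j(t+1)}=1$, and these variables are distinct. Therefore

$$W_t\ge Y_t-C_t,\qquad\bar W_t\ge\bar\varphi_t,\tag{9}$$

with equality when $\mathbf w$ and $\bar{\mathbf w}$ are minimal for $\mathbf x$. Since $C_t\le\min\{E_t,k_t(\mathbf r)\}$, we have $W_t\ge\varphi_t$. By (6), this proves (5b)–(5d). □

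The proof of Proposition 2 rests on the following decomposition. Call $(\mathbf r,\mathbf y)$ *admissible* if $\mathbf 0\le\mathbf r\le\mathbf 1$, $\mathbf 0\le\mathbf y\le\boldsymbol\alpha$, and (5a) holds.

LEMMA 1. *Every admissible $(\mathbf r,\mathbf y)$ is a convex combination $\sum_q\lambda_q(\mathbf r^q,\mathbf y^q)$ of binary admissible pairs such that, for all $t\in T^-$ and $j\in J_t$,*

$$\sum_q\lambda_q\min\{y^q_{jt},y^q_{j(t+1)}\}\ge\min\{y_{jt},y_{j(t+1)}\},\tag{10a}$$

$$\sum_q\lambda_q\varphi_t(\mathbf r^q,\mathbf y^q)\le\varphi_t(\mathbf r,\mathbf y).\tag{10b}$$

*Proof.* Build a network with nodes $h^-_t$ for $1\le t\le|T|$, nodes $h^+_t$ for $0\le t<|T|$, and nodes $v^{\rm in}_{jt},v^{\rm out}_{jt}$ whenever $\alpha_{jt}=1$. Its arcs are listed below. Arcs of the first two types have capacity 1, all others have capacity $|I|$, and all lower bounds are zero.

| Arc | Index range | Flow associated with $(\mathbf r,\mathbf y)$ |
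|---|---|---|
| $h^-_{b_i}\to h^+_{a_i}$ | $i\in I$ | $r_i$ |
| $v^{\rm in}_{jt}\to v^{\rm out}_{jt}$ | $\alpha_{jt}=1$ | $y_{jt}$ |
| $v^{\rm out}_{jt}\to v^{\rm in}_{j(t+1)}$ | $j\in J_t$ | $e_{jt}=\min\{y_{jt},y_{j(t+1)}\}$ |
| $v^{\rm out}_{jt}\to h^-_t$ | $\alpha_{jt}=1$ | $y_{jt}-e_{jt}$ |
| $h^+_{t-1}\to v^{\rm in}_{jt}$ | $\alpha_{jt}=1$ | $y_{jt}-e_{j(t-1)}$ |
| $h^+_{t-1}\to h^-_t$ | $t\in T$ | $n_t(\mathbf r)-\sum_jy_{jt}$ |
| $h^-_t\to h^+_t$ | $t\in T^-$ | $f_t=\max\{k_t(\mathbf r)-E_t,0\}$ |
| $h^+_t\to h^-_t$ | $t\in T^-$ | $\eta_t=\max\{E_t-k_t(\mathbf r),0\}$ |

Here $e_{jt}=0$ for $j\notin J_t$, and $e_{jt},E_t,k_t,f_t,\eta_t$ vanish for $t\in\{0,|T|\}$.

The flow in the last column respects the capacities and is conserved at the $v$-nodes. At $h^-_t$, the inflow is $n_t-E_t+\eta_t$ and the outflow is $n_t-k_t+f_t$. At $h^+_t$, the inflow is $n_{t+1}-k_t+f_t$ and the outflow is $n_{t+1}-E_t+\eta_t$. Both nodes balance because $f_t-\eta_t=k_t-E_t$. The flow is therefore a circulation.

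Now consider an arbitrary feasible circulation, and use the names $r_i,y_{jt},e_{jt},f_t,\eta_t$ for its flows on the corresponding arcs. Order the nodes in layers:

$$h^+_0,\ \{v^{\rm in}_{j1}\},\ \{v^{\rm out}_{j1}\},\ h^-_1,\ h^+_1,\ \{v^{\rm in}_{j2}\},\ \dots$$

The cut between $\{v^{\rm in}_{jt}\}$ and $\{v^{\rm out}_{jt}\}$ is crossed forward by the arcs carrying $y_{jt}$ and by $h^+_{t-1}\to h^-_t$. It is crossed backward by the arcs of the CRNAs with $z_{it}=1$. Hence (5a) holds, and $(\mathbf r,\mathbf y)$ is admissible.

The cut between $h^-_t$ and $h^+_t$ gives

$$\sum_{j\in J_t}e_{jt}+f_t=k_t(\mathbf r)+\eta_t.\tag{11}$$

Conservation at the $v$-nodes gives $e_{jt}\le\min\{y_{jt},y_{j(t+1)}\}$.

Define the linear functions

$$\rho_t=\sum_{j\in J_t}(y_{jt}-e_{jt})+\eta_t,\qquad\bar\rho_t=\sum_{j\in J_t}(y_{j(t+1)}-e_{jt}).$$

The bound on $e_{jt}$ gives $\rho_t\ge Y_t-E_t$ and $\bar\rho_t\ge\bar\varphi_t$. By (11), $\rho_t=Y_t-k_t+f_t\ge Y_t-k_t$. Thus every feasible circulation satisfies

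$$\rho_t\ge\varphi_t,\qquad\bar\rho_t\ge\bar\varphi_t,\tag{12}$$

and the circulation in the table satisfies both with equality.

A circulation polytope with integer capacities is integral. Write the circulation in the table as a convex combination of integer circulations, indexed by $q$. Their pairs $(\mathbf r^q,\mathbf y^q)$ are binary and admissible. Averaging $e^q_{jt}\le\min\{y^q_{jt},y^q_{j(t+1)}\}$ gives (10a). Averaging $\varphi_t(\mathbf r^q,\mathbf y^q)\le\rho^q_t$ gives (10b). □

**Proof of Proposition 2.** Take a point $(\mathbf r,\mathbf y,\mathbf W,\bar{\mathbf W})$ of $\mathcal L$ and apply Lemma 1. For binary admissible pairs, $\varphi_t$ and $\bar\varphi_t$ are integers in $[0,|I|]$. Each $(\mathbf r^q,\mathbf y^q,\boldsymbol\varphi^q,\bar{\boldsymbol\varphi}^q)$ is therefore an integer point of $\mathcal L$. By (10a) and (10b), their convex combination has the given $\mathbf r$ and $\mathbf y$, and its handover coordinates are at most $\mathbf W$ and $\bar{\mathbf W}$.

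Replacing one handover coordinate by $|I|$ maps integer points of $\mathcal L$ to integer points of $\mathcal L$. Their convex hull is thus closed under raising any such coordinate, up to $|I|$. It follows that the given point lies in this hull, and $\mathcal L$ is integral.

For binary $\mathbf r$, fix the flows on the arcs of the first type and minimize

$$c^h\sum_t(\rho_t+\bar\rho_t)+c^u\sum_{j,t}(\alpha_{jt}-y_{jt})$$

over the circulations. By (12) and its equality case, the optimal value is the minimum of (4) over $\mathcal L$ with this $\mathbf r$. An integer optimal circulation gives a binary optimal $\mathbf y$. □

**Proof of Proposition 3.** We construct $\mathbf x$ period by period so that

$$C_t\ge\min\{E_t,k_t(\mathbf r)\}-g_t(\mathbf r)\qquad\forall t\in T^-.\tag{13}$$

The dummy covers the active ORs with $y_{jt}=0$. In period 1, assign distinct on-duty CRNAs to the ORs with $y_{j1}=1$, which is possible by (5a).

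Suppose that periods $1,\dots,t$ have been assigned and that (13) holds for all indices smaller than $t$. Let $R$ be the set of regular CRNAs that, in period $t$, cover an OR $j\in J_t$ with $y_{j(t+1)}=1$. Let $U$ be the set of called CRNAs whose shifts cover both $t$ and $t+1$. Then $|R|=E_t$ and $|U|=k_t(\mathbf r)$. Every member of $R\setminus U$ has $b_i=t$.

Suppose that some $i\in R\setminus U$ is not exposed and that there is some $i'\in U\setminus R$. Their shifts share period $t$, and $b_{i'}>b_i$. Since $i$ is not exposed, $a_i=a_{i'}$. The two CRNAs are therefore on duty in the same periods among $1,\dots,t$, and we can exchange their assignments in all of these periods. The exchange only renames two CRNAs, so it preserves (2b), $\mathbf y$ and $C_1,\dots,C_{t-1}$. It increases $|R\cap U|$ by one.

After at most $|I|$ exchanges, either $U\subseteq R$ or every member of $R\setminus U$ is exposed. In the first case $|R\cap U|=k_t(\mathbf r)$. In the second, $|R\cap U|\ge E_t-g_t(\mathbf r)$.

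Keep the members of $R\cap U$ in their ORs in period $t+1$. Assign the other ORs with $y_{j(t+1)}=1$ to distinct remaining on-duty CRNAs, which is possible by (5a). Then (13) holds for $t$, and later exchanges preserve it.

Finally, choose $\mathbf w$ and $\bar{\mathbf w}$ minimal. The equality case of (9), together with (13), gives the claim. □

**Proof of Proposition 4.** (i) The lower bound follows from $\mathcal P\subseteq\mathcal L$. Compute a binary optimal $\mathbf y$ by Proposition 2 and apply Proposition 3. The resulting solution has the same under-staffing and at most $g(\mathbf r)$ more handovers than the LP optimum. In Example 2 with $c^u\ge c^h$, we have $\underline Q=0$ and $Q\ge mc^h=c^hg(\mathbf r)$.

(ii) By Theorem 1, $\underline Q(\omega,\mathbf r)$ is the minimum of (4) over convex combinations of points of $\mathcal X$ whose staffing vectors average to $\mathbf r$. Hence

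$$\underline Q(\omega,\mathbf r)=\min\Big\{\sum_q\lambda_qQ(\omega,\mathbf r^q):\ \sum_q\lambda_q\mathbf r^q=\mathbf r,\ \sum_q\lambda_q=1,\ \boldsymbol\lambda\ge\mathbf 0\Big\},$$

where $\mathbf r^q$ ranges over $\{0,1\}^I$. This is the largest convex extension of $Q(\omega,\cdot)$. □

The remaining proofs use the fact that taking a face or a linear image does not increase extension complexity. They also use three published results.

LEMMA 2.

*(a) (Feige 1998.) Consider CNF formulas with exactly three literals per clause and each variable in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$-fraction of the clauses.*

*(b) (Göös et al. 2018, Theorem 1 and the remark after it.) There is a family of bounded-degree $n$-node graphs whose independent set polytopes have extension complexity $2^{\Omega(n/\log n)}$.*

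*(c) (Jia et al. 2023, Theorem 1.1.) Consider the bipartite multigraph with $\nu$ nodes on each side and one red and one blue edge between each pair of nodes on opposite sides. For some $\ell=\ell(\nu)$, the convex hull of the perfect matchings with exactly $\ell$ red edges has extension complexity $2^{\Omega(\nu)}$.*

In (b), we may assume that there are no isolated nodes, since each adds at most 2 to the extension complexity.

**Proof of Proposition 5.** Let shifts 1 and 2 conflict, with $b_1<b_2$. Every other shift receives one CRNA, who is not called.

*Construction.* Let $\Phi$ be a CNF formula with variable set $V$ and $m$ clauses. Following Even et al. (1976), we build an acyclic digraph. Its nodes are four terminals $a_1,b_1,a_2,b_2$, two nodes $p_v,q_v$ per variable, two nodes $o^-,o^+$ per occurrence $o$ of a literal, and one node per clause. Its arcs are as follows.

- For each variable $v$, there are arcs $a_1\to p_v$ and $q_v\to b_1$.
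- Each of the two literals of $v$, with occurrences $o_1,\dots,o_d$, has a *chain* $p_v\to o_1^-\to o_1^+\to\dots\to o_d^-\to o_d^+\to q_v$. If $d=0$, the chain is one arc.
- For each occurrence $o$ in a clause $\Gamma$, there are arcs $a_2\to o^-$ and $o^+\to\Gamma$.
- For each clause $\Gamma$, there is an arc $\Gamma\to b_2$.

Stretch $S$ by a factor larger than the number of nodes. Place each terminal at the shift endpoint with the same name. These four times are distinct because the shifts conflict. The shifts share a period, so we can place all other nodes at distinct integer times strictly between $\max\{a_1,a_2\}$ and $b_1$, in topological order. An arc from time $\tau$ to time $\tau'$ becomes a surgery $(\tau,\tau']$ in its own OR. Call $|V|$ CRNAs on shift 1 and $m$ on shift 2.

*Costs.* A called CRNA is *perfect* if it is assigned in every period of its shift and covers in full every surgery it touches. Since node times are distinct, the surgeries of a perfect CRNA on shift $s$ form a directed path from $a_s$ to $b_s$. Different perfect CRNAs have arc-disjoint paths.

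Let $Z$ be the number of idle on-duty CRNA-periods, and let $H=\sum_t(W_t+\bar W_t)$. The cost of a solution is

$$B+c^uZ+c^hH,\qquad\text{where } B=c^u\Big(\sum_{j,t}\alpha_{jt}-\sum_tn_t(\mathbf r)\Big).$$

An imperfect CRNA is idle in some period or takes part in a handover, and a handover involves at most two regular CRNAs. If $\kappa$ CRNAs are imperfect, then $\kappa\le Z+2H$. The cost is thus at least $B+\gamma\kappa$, where $\gamma=\min\{c^u,c^h/2\}$. If $\kappa=0$ and the handover variables are minimal, the cost is $B$.

*From assignments to paths.* Suppose that a truth assignment satisfies $\Phi$. Route one shift-1 CRNA through the chain of the false literal of each variable. For each clause $\Gamma$, choose a true occurrence $o$ and route one shift-2 CRNA along $a_2\to o^-\to o^+\to\Gamma\to b_2$. These paths are arc-disjoint, so all CRNAs are perfect and $Q=B$.

*From paths to assignments.* Take a solution with $\kappa$ imperfect CRNAs. Since $b_1$ is unreachable from the clause nodes, the path of a perfect shift-1 CRNA runs through one whole chain. Different such paths belong to different variables, as they start with different arcs. Make the literal of each such chain false, and set the other variables arbitrarily.

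The path of a perfect shift-2 CRNA ends with $o^-\to o^+\to\Gamma\to b_2$ for an occurrence $o$ in $\Gamma$. Different such paths end in different clauses. If the variable of $o$ has a shift-1 path, then that path avoids the arc $o^-\to o^+$, so $o$ is true.

Consequently, a violated clause either has no shift-2 path or contains a variable with no shift-1 path. If every variable lies in at most $\Delta$ clauses, at most $\Delta\kappa$ clauses are violated. In particular, $\kappa=0$ gives a satisfying assignment.

*Part (i).* Link the variables in series. With $V=\{1,\dots,|V|\}$, keep only $a_1\to p_1$ and $q_{|V|}\to b_1$ among the arcs of the first type, and add the arcs $q_v\to p_{v+1}$. Call only one CRNA on shift 1, so that $g(\mathbf r)=1$. A path from $a_1$ to $b_1$ now uses exactly one chain of every variable. The arguments above show that $Q=B$ if and only if $\Phi$ is satisfiable.

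*Part (ii).* Apply the original construction to the formulas of Lemma 2(a). Then $\Delta=5$ and $\sum_ir_i=|V|+m=8m/5$. A satisfiable formula gives $Q=B$. In the other case, every solution has $\kappa\ge\varepsilon m/5$, so

$$Q\ge B+\frac{\gamma\varepsilon}{8}\sum_ir_i.$$

An additive error of $\delta\sum_ir_i$ with $\delta=\gamma\varepsilon/17$ distinguishes the two cases.

*Part (iii).* For a graph $G$ from Lemma 2(b), apply the original construction to $\Phi=\bigwedge_{vv'\in E(G)}(\neg v\vee\neg v')$. Then $M=O(n)$. Consider the face of $\mathcal P$ on which $\mathbf r$ is the staffing vector above, $\mathbf W=\bar{\mathbf W}=\mathbf 0$, and (5a) is tight for all $t$. It is generated by the solutions in which every called CRNA is perfect.

For each $v$, keep one $y$-coordinate of the first surgery in the chain of $\neg v$. No shift-2 path reaches $p_v$. This coordinate therefore equals 1 exactly when the shift-1 path of $v$ uses this chain, that is, when $v$ is true. The face thus projects onto the convex hull of the satisfying assignments of $\Phi$, which is the independent set polytope of $G$. □

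**Proof of Proposition 6.** (i) The stated inequalities are valid, since no OR can keep a regular CRNA from $t$ to $t+1$ when $\sigma_t=0$.

Conversely, take a point that satisfies them. Decompose its pair $(\mathbf r,\mathbf y)$ by Lemma 1, and realize each $(\mathbf r^q,\mathbf y^q)$ by the construction in the proof of Proposition 3, with $\mathbf u^q$ and $\bar{\mathbf u}^q$ minimal.

If $\sigma_t=1$, then no shift ends at $t$ or no shift starts at $t$, because there is no relay. Thus $k_t=n_t$ or $k_t=n_{t+1}$, and in both cases $E_t\le k_t$. By (13), every OR in $J_t$ that has regular coverage in both periods keeps its CRNA. Hence, for either value of $\sigma_t$,

$$u^q_{jt}=y^q_{jt}-\sigma_t\min\{y^q_{jt},y^q_{j(t+1)}\},\qquad \bar u^q_{jt}=y^q_{j(t+1)}-\min\{y^q_{jt},y^q_{j(t+1)}\}.$$

By (10a), (8) and nonnegativity, the averages of these values are at most $u_{jt}$ and $\bar u_{jt}$. As in the proof of Proposition 2, $\mathcal P^{\rm OR}$ is closed under raising these coordinates up to 1. It therefore contains the given point.

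(ii) If $S$ has a conflict, the proof of Proposition 5(iii) applies to the face with $\mathbf u=\bar{\mathbf u}=\mathbf 0$. Suppose that $S$ is conflict-free and has a relay at $\tau$. Let $(a,b]$ be a shift covering $\tau$ and $\tau+1$. Since there is no conflict, the shifts ending and starting at $\tau$ are $(a,\tau]$ and $(\tau,b]$.

Take the multigraph and the number $\ell$ from Lemma 2(c). Stretch $S$ by the factor $\nu+1$, keeping the names $a,\tau,b$. Place the left nodes at times $\tau-1,\dots,\tau-\nu$ and the right nodes at times $\tau+1,\dots,\tau+\nu$. All these times lie strictly between $a$ and $b$. Create, in separate ORs, a surgery $(a,p]$ for each left node $p$, a surgery $(p,p']$ for each edge $pp'$, and a surgery $(p',b]$ for each right node $p'$. Then $M=2\nu^2+2\nu$. Call $\ell$ CRNAs on $(a,b]$, $\nu-\ell$ on each of $(a,\tau]$ and $(\tau,b]$, and no others.

Let $F$ be the face of $\mathcal P^{\rm OR}$ on which $\mathbf r$ has this value, (5a) is tight for all $t$, $\bar{\mathbf u}=\mathbf 0$, and $u_{jt}=0$ unless $t=\tau$ and $j$ hosts a blue edge. Consider a solution that maps into $F$.

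Along a surgery, $y_{jt}$ cannot increase, and it can decrease only after period $\tau$. The same surgeries are active in periods $\tau$ and $\tau+1$, and $\nu$ of them are covered in each. So $y_{jt}$ is constant along every surgery.

Exactly $\nu$ surgeries are covered in every period of $(a,b]$. Periods $a+1$ and $b$ show that all surgeries $(a,p]$ and $(p',b]$ are covered. At each node, equally many covered surgeries end and start. Hence the covered edges form a perfect matching.

A covered red edge keeps its CRNA from $\tau$ to $\tau+1$, so there are at most $\ell$ of them. The inequality $\sum_{j\text{ red}}y_{j\tau}\le\ell$ is therefore valid for $F$ and defines a face $F'$.

Every perfect matching with exactly $\ell$ red edges occurs in $F'$. To see this, give each three-surgery path through a red edge to a CRNA on $(a,b]$. Split each path through a blue edge at $\tau$ between one CRNA from each of the other two shifts. Thus $F'$ projects onto the polytope of Lemma 2(c), and $\operatorname{xc}(\mathcal P^{\rm OR})\ge2^{\Omega(\nu)}=2^{\Omega(\sqrt M)}$. □

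**Proof of Proposition 7.** Stretch $S$ so that one shift covers two consecutive periods, which we call 1 and 2. Take a graph $G$ from Lemma 2(b). For each node $v$, list its incident edges cyclically as $e_1,\dots,e_d$. For each such edge $e$, create two CRNAs $(v,e,0)$ and $(v,e,1)$ on this shift. Create the following surgeries in separate ORs, each with two *eligible* CRNAs.

- For each incident pair $(v,e)$, a long surgery covers both periods. The CRNAs $(v,e,0)$ and $(v,e,1)$ are eligible.
- For each $v$ and $1\le l\le d$, a surgery covers period 1. The CRNAs $(v,e_l,1)$ and $(v,e_{l+1},0)$ are eligible, where $e_{d+1}=e_1$.
- For each edge $e=vv'$, a surgery covers period 2. The CRNAs $(v,e,1)$ and $(v',e,1)$ are eligible.

Then $M=5|E(G)|=O(n)$. Consider the face of $\operatorname{conv}(\mathcal X)$ on which exactly these CRNAs are called, and all dummy variables, handover variables and ineligible assignment variables are zero. In any of its integer points, each long surgery occupies one of its two CRNAs in both periods.

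Suppose that $(v,e_l,1)$ is on its long surgery. Then $(v,e_{l+1},0)$ must cover the corresponding period-1 surgery, so $(v,e_{l+1},1)$ is also on its long surgery. Going around the cycle, either all or none of the CRNAs $(v,e,1)$ are on long surgeries. Let $V'$ be the set of nodes for which all of them are. The period-2 surgeries force $V'$ to be independent.

Conversely, let $V'$ be independent. Put $(v,e,1)$ on its long surgery if $v\in V'$, and put $(v,e,0)$ there otherwise. Every short surgery then has a free eligible CRNA. Each CRNA is eligible for at most one short surgery per period, so all surgeries can be covered.

Keeping, for each $v$, the period-1 variable that assigns $(v,e_1,1)$ to its long surgery thus projects the face onto the independent set polytope of $G$. Lemma 2(b) completes the proof. □
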